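# Optimal Depth–Width Tradeoffs for Simulating Weighted Automata with Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rizvi et al. (2024) showed that transformers reproduce $T$ steps of an $n$-state weighted finite automaton (WFA) in $O(\log T)$ layers, with attention heads of width $O(n^2)$. They asked for lower bounds, and whether weighted tree automata (WTAs) can be simulated in logarithmic depth on unbalanced trees. We answer both questions. For every $2\le w\le n^2$, one head of width $w$ simulates all WFAs, and all WTAs on arbitrary trees, in depth $O(\log T+n^2/w)$. Conversely, an architecture with $h$ heads of width $w$ that simulates all $n$-state WFAs to arbitrary precision has depth at least $\min\{T-1,\ n^2/(8hw)\}$. This bound is unconditional and holds for unmasked softmax attention in real arithmetic, with any embedding dimension and MLP width. The optimal attention width of a logarithmic-depth WFA simulation is therefore $\Theta(1+n^2/\log T)$. For hard attention with bilinear layers, the $\log T$ term is necessary as well.

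## 1 INTRODUCTION

A transformer treats all positions of its input in parallel, yet many of the tasks it solves are sequential. Automata give a precise way to measure the cost of this parallelization. Liu et al. (2023) showed that $O(\log T)$ layers suffice to output the states of a deterministic automaton on a word of length $T$. Rizvi et al. (2024) extended this to automata with real weights, over sequences and over trees.

Their results leave two gaps. On sequences, every position sends an entire $n\times n$ matrix through attention in every layer, although a state has only $n$ entries. No lower bound explains this cost. On trees, the depth of the transformer is the height of the input, which can be linear in $T$.

In this work, we determine how attention width trades against depth on sequences, and we obtain the same upper bound on all trees. More precisely, each position needs to send $\Theta(n^2)$ numbers *over the whole computation*. This budget can be spread over the layers at any rate, at an additive cost of $O(\log T)$ layers. If the budget is at most $n^2/4$, then $T-1$ layers are required and there is no shortcut at all.

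| | Depth | Embedding dimension | Attention width | MLP width |
|---|---|---|---|---|
| WFA, Rizvi et al. | $\log T$ | $n^2$ | $n^2$ | $n^4$ |
| WFA, Theorem 1 | $\log T$ | $n^2$ (optimal) | $1+n^2/\log T$ (optimal) | $n^2+n^3/\log T$ |
| WFA, Theorem 1 | $\log T+n^2$ | $n^2$ | $1$ | $n^2$ |
| WTA, Rizvi et al. | $T$ | $n$ | $n$ | $n^3$ |
| WTA, Theorem 3 | $\log T+n$ | $n$ | $n$ | $n^2$ |
| WTA, Theorem 3 | $\log T$ | $n+n^2/\log T$ | $1+n^2/\log T$ | $n^2+n^3/\log T$ |

*Table 1: Points on the tradeoff, up to absolute constants. The WTA rows concern arbitrary trees.*

## 2 PRELIMINARIES

### 2.1 Notation

Alphabets $\Sigma$ are finite, logarithms are in base 2, and $e_i$ is the $i$th standard basis vector. For a set $Y$ of vectors or matrices, $\dim Y$ is the dimension of its affine hull. We assume $n,T\ge2$. Constants hidden in $O(\cdot)$ are absolute.

### 2.2 Weighted Finite Automata

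An $n$-state WFA has an initial vector $\alpha\in\mathbb R^n$ and a matrix $A^\sigma\in\mathbb R^{n\times n}$ for each $\sigma\in\Sigma$. Its state after reading $x_1\cdots x_t$ is $\alpha^\top A^{x_1}\cdots A^{x_t}$. Final weights play no role in simulation, so we omit them.

### 2.3 Weighted Tree Automata

Trees are ordered and binary, with leaves labeled by $\Sigma$. An $n$-state WTA has a vector $v_\sigma\in\mathbb R^n$ for each letter and a bilinear map $\mathcal B:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$. Its states are
$$\mu(\sigma)=v_\sigma,\qquad \mu((t_1,t_2))=\mathcal B(\mu(t_1),\mu(t_2)).$$

### 2.4 Transformers

Position $i$ starts with an embedding $z_i\in\mathbb R^d$ that depends on $i$ and on its symbol. Each of $L$ layers performs
$$z_i\leftarrow z_i+\sum_{a=1}^hO_a\sum_j\gamma^a_{ij}V_az_j,\qquad\text{then}\qquad z_i\leftarrow z_i+F(z_i).$$
The weights $\gamma^a_{ij}$ are computed from the scores $\langle Q_az_i,K_az_j\rangle$. The matrices $Q_a,K_a,V_a$ have $w$ rows, and $w$ is the *attention width*. A linear readout gives the output at each position. We study the two variants considered by Rizvi et al.

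* A *bilinear transformer* has hard attention, uniform on the positions of maximal score. Its block $F$ is a bilinear layer applied to two copies of $(z,1)$, that is, a polynomial map of degree at most 2.
* A *standard transformer* has softmax attention. Its block $F$ is a two-layer MLP with activation tanh, sigmoid, SiLU or GELU.

Our constructions use the positional encoding $(1,i,i^2)$ and no extra tokens. Unlike those of Rizvi et al., they use the usual residual connections, which allow a head to be narrower than the embedding. When $d=O(w)$, a second head attending to its own position can replace these connections.

## 3 SIMULATING WEIGHTED AUTOMATA OVER SEQUENCES

### 3.1 Simulation Definition

A transformer simulates a WFA at length $T$ *with precision $\epsilon$* if, on every $x\in\Sigma^T$, its output at each position $t$ is at distance less than $\epsilon$ from the state after $x_1\cdots x_t$. The simulation is *exact* if the two are equal.

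An *architecture* fixes the variant, $L,d,h,w$ and the MLP width. It leaves the weights and embeddings free.

**Definition 1.** An architecture *simulates all $n$-state WFAs* at length $T$ if, for every such WFA and every $\epsilon>0$, some choice of weights and embeddings simulates it with precision $\epsilon$.

Thus sizes depend on neither the alphabet nor the precision, just as in Theorems 1 and 2 of Rizvi et al.

### 3.2 Main Theorems

We state the upper bound first and then its converse. Both are proved in Appendix B.

**Theorem 1.** *Let $2\le w\le n^2$. Bilinear transformers with one head of width $w$ exactly simulate all $n$-state WFAs at length $T$, with depth $O(\log T+n^2/w)$ and embedding dimension $O(n^2)$. Standard transformers of the same size, with MLP width $O(n(n+w))$, do so to arbitrary precision. If $w\ge n$, depth $O(T)$ also suffices.*

Sending each matrix of a prefix scan in pieces would take $(n^2/w)\log T$ layers. To turn this product into a sum, we spread each matrix over many positions. As the number of matrices decreases, more positions can work on each multiplication, and the cost decreases geometrically.

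**Theorem 2.** *Suppose that a bilinear or standard architecture simulates all $n$-state WFAs at length $T$. Then:*

*(a) $L\ge T-1$ or $L>n^2/(8hw)$;*

*(b) $d\ge n^2$;*

*(c) if the architecture is bilinear, $L\ge\log T$.*

Parts (a) and (b) also hold for ReLU activations. They place no restriction on the magnitude of the weights or on the form of the embedding.

The proof of (a) builds an adversary that lets the state advance by only one position per layer. The main difficulty is that a single real number can encode any letter of a finite alphabet. We show that an architecture which works for all alphabets must also work on a continuum of matrices. There, each transmitted number removes at most one degree of freedom, even in the limit $\epsilon\to0$.

The two theorems combine as follows.

**Corollary 1.** *Fix the number of heads, and let $2\le w\le n^2$. If $T\ge n^2/w$ or $w\ge n$, the least depth at which bilinear transformers simulate all $n$-state WFAs is*
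$$\Theta\big(\min\{T,\ \log T+n^2/w\}\big).$$
*The same holds for standard transformers if, in addition, $w\le n^2/\log T$. For both variants and all sufficiently large $T$, attention width $\Theta(1+n^2/\log T)$ is necessary and sufficient for depth $O(\log T)$.*

## 4 SIMULATING WEIGHTED TREE AUTOMATA

### 4.1 Simulation Definition

A tree is presented as a string, with $\mathrm{str}(\sigma)=\sigma$ and $\mathrm{str}((t_1,t_2))=[\,\mathrm{str}(t_1)\,\mathrm{str}(t_2)\,]$. Strings shorter than $T$ are filled with blanks. A transformer simulates a WTA at length $T$ if, for every tree whose string has length at most $T$, it outputs $\mu(\tau)$ at the first position of each subtree $\tau$. Precision is defined as for sequences.

### 4.2 Results

**Theorem 3.** *Let $2\le w\le n^2$. Bilinear transformers with one head of width $w$ exactly simulate all $n$-state WTAs at length $T$, on arbitrary trees, with depth $O(\log T+n^2/w)$ and embedding dimension $O(n+w)$. Standard transformers of the same size, with MLP width $O(n(n+w))$, do so to arbitrary precision.*

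The proof is in Appendix C. Taking $w=n^2$ gives depth $O(\log T)$ and answers the question in Section 4.2 of Rizvi et al. Taking $w=n$ keeps their embedding dimension and attention width, while lowering the depth from $O(T)$ to $O(n+\log T)$ and the MLP width from $O(n^3)$ to $O(n^2)$. In both cases $d=O(w)$, so residual connections are not essential.

## 5 RELATED WORKS

**Formal languages and neural networks.** The closest work is Rizvi et al. (2024), which builds on Liu et al. (2023). Merrill and Sabharwal (2025) give uniform logarithmic-depth recognizers for regular languages. Jerad et al. (2026) evaluate unbalanced Boolean formulas with $O(\log T)$ looped layers, and recognize context-free languages using polynomial padding. These later results concern discrete states and do not give the tradeoff studied here.

**Neural networks and models of computation.** We view a transformer as a parallel machine, as do Sanford et al. (2024). Addressing by a quadratic attention score is a standard device. Our algorithms adapt blocked prefix sums (Blelloch, 1990) and parallel expression evaluation by tree contraction (Brent, 1974; Gazit et al., 1988; Abrahamson et al., 1989). Our contribution to the upper bounds is a schedule in which a narrow head costs only an additive number of layers.

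**Lower bounds.** Chen et al. (2024) treat multi-layer decoders of bounded precision, and Kozachinskiy (2024) treats one layer with infinite precision. Dooley et al. (2026) use real geometry to bound the VC dimension of multi-layer softmax transformers. Our adversary is a linear-algebraic form of the pointer-chasing argument of Nisan and Wigderson (1993). Langberg et al. (2019) prove a round lower bound for matrix chains over $\mathbb F_2$ on a path network. Counting smooth real messages by dimension goes back to Abelson (1980). To handle arbitrary embedding tables, we use a theorem of Chernikov and Starchenko (2018).

## 6 CONCLUSION

Depth $O(\log T+n^2/w)$ suffices for weighted automata over sequences and over arbitrary trees. For sequences with $T\ge n^2/w$, the term $n^2/w$ is necessary in both variants, and the term $\log T$ is necessary in the bilinear one.

The lower bounds have limits. The hard alphabet and the required precision depend on the architecture, so Theorem 2 says nothing about a fixed alphabet or a fixed precision. We do not claim that $\log T$ layers are needed with softmax. We also leave open whether the term $n^2/w$ is needed for WTAs, whose letters carry only $n$ numbers each.

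---

# Supplementary Material

## A Background and Notation

### A.1 Transformers as Parallel Machines

We regard the positions as processors $0,\dots,T-1$, and blocks of coordinates as registers. A bilinear block performs any local update of degree at most 2. This includes overwriting a register, and doing so conditionally on a 0/1 flag. All loops below have lengths determined by $n,w,T$. Idle processors execute the same instructions and discard the results.

**Lookups.** Each processor $j$ offers an integer key $\kappa_j$ and at most $w$ real numbers. Each processor $i$ poses an integer query $y_i$. The score
$$2(y_i-\tfrac14)\kappa_j-\kappa_j^2$$
is an inner product in dimension 2. It is maximized by the key nearest to $y_i-\frac14$. This key value is unique, and it equals $y_i$ whenever $y_i$ is offered. Processor $i$ receives the average of the offers with that key. A lookup takes two layers, the first of which prepares keys and queries and clears the receiving register.

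Each of the following takes $O(1)$ lookups.

* *Comparing integers.* Keys $j$, offers $j/(T-1)$ and query $T(a-b)$ return 1 if $a>b$, and 0 otherwise.
* *Reading* from a processor with a given index or a given unique key. Fetching the key itself shows whether it was present. Idle processors offer the key $-1$.
* *Dividing by a constant integer $b\ge1$.* Keys $2bj+b-1$ and query $2a$ select $j=\lfloor a/b\rfloor$ for $0\le a<bT$.
* *Summing over groups of $p$ consecutive processors.* Use $\lfloor i/p\rfloor$ as key and query, and multiply by $p$.

**Strips.** Put $r=\max\{1,\lfloor w/n\rfloor\}$ and $R=\lceil n/r\rceil$. A *strip* is an $n\times r$ matrix. A vector is stored as a strip with one nonzero column. Each processor has $O(1)$ scalar and strip registers, hence $O(n+w)$ coordinates.

A *step* consists of $O(1)$ local updates and lookups of scalars or strips. It takes $O(\lceil nr/w\rceil)$ layers. Consequently,
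$$O(R)\text{ steps take }O(n^2/w)\text{ layers, and one step takes }O(1)\text{ layers if }w\ge n.\tag{1}$$

Cut the identity matrix into strips $E_0,\dots,E_{R-1}$, filling the last with zero columns. Then $\sum_IE_IE_I^\top=I_n$. When $R\le T$, processor $J<R$ builds $E_J$ once, using $O(R)$ comparisons, and the others read it when needed. We store a matrix $M$ as the strips $ME_J$, in $R$ consecutive processors.

**Lemma 1.** *A batch of $\nu\le T/R$ products of stored matrices, or of stored matrices with vectors, takes $O(1+\nu R^2/T)$ steps, provided the addresses of the operands can be looked up.*

*Proof.* We have
$$(MM')E_J=\sum_{I=0}^{R-1}(ME_I)\big(E_I^\top(M'E_J)\big).$$
Each term needs three reads and two local products. Assign $p=\min\{R,\lfloor T/(\nu R)\rfloor\}$ consecutive processors to each output strip. Each accumulates at most $\lceil R/p\rceil=O(1+\nu R^2/T)$ terms. The group sums its results, and the destination reads the sum. ∎

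The next lemma lets us describe only the bilinear constructions.

**Lemma 2.** *Suppose each block $F$ of a bilinear transformer is a linear function of at most $D$ products of two affine forms. On any finite set of inputs, it can be approximated to arbitrary precision by standard transformers with the same $L,d,h,w$ and MLP width $4D$.*

*Proof.* Hard attention is the pointwise limit of softmax attention as the scores are scaled up. For the activation $\rho$, choose $a$ with $\rho''(a)\ne0$. Then
$$u^2=\lim_{\delta\to0}\frac{\rho(a+\delta u)+\rho(a-\delta u)-2\rho(a)}{\delta^2\rho''(a)},\qquad uv=\frac{(u+v)^2-(u-v)^2}{4}.$$
So each sublayer is a pointwise limit of continuous standard sublayers of the stated size.

Replace the sublayers from last to first. At each stage, the part already replaced is a fixed continuous map, and the sublayer being replaced receives finitely many inputs. The replacement can therefore change the final outputs by less than $\epsilon/(2L)$. There are $2L$ sublayers. ∎

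### A.2 Parallel Tree Contraction

Fix a bilinear map $\mathcal B$. An *expression* is a binary tree with a vector at each leaf and a matrix $M_v$ at each node. The value $\mu_v$ of a leaf is its vector. A node with children $u,u'$ has value $\mathcal B(M_u\mu_u,M_{u'}\mu_{u'})$. We number the nodes in in-order from 0, so that the leaves get the even numbers.

Let $b\ge2$, and mark the leaves whose numbers are divisible by $2b$. A node is

* *empty* if its subtree has no marked leaf;
* *kept* if it is a marked leaf or has two nonempty children;
* *passing* otherwise.

A passing node $p$ has one empty child $z$. Fixing the corresponding argument of $\mathcal B$ to $M_z\mu_z$ gives a linear map $B_p$. The *chain* of a kept node $u$ is the maximal sequence $p_1,\dots,p_k$ of passing ancestors directly above it. Every passing node lies on exactly one chain.

The *$b$-contraction* is the expression on the kept nodes, with the inherited ancestor order and leaf vectors, and with matrices
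$$M'_u=M_{p_k}B_{p_k}\cdots M_{p_1}B_{p_1}M_u.\tag{2}$$

**Lemma 3.** *Empty subtrees have fewer than $b$ leaves, and chains have fewer than $2b$ nodes. Contraction reduces $N$ leaves to $\lceil N/b\rceil$ and preserves the values of kept nodes. A kept node $v$ gets the new number $v/b$ if it is a leaf, and $2\lfloor v/(2b)\rfloor+1$ otherwise.*

*Proof.* A run of consecutive unmarked leaves has length less than $b$. The leaves of an empty subtree form such a run. So do the leaves hanging to the left of a chain, and those hanging to its right. Every passing node contributes at least one of these leaves, which bounds the length of the chain.

The new leaves are the marked ones. A kept internal node $v$ is the lowest common ancestor of the marked leaves $2bi$ and $2b(i+1)$, where $i=\lfloor v/(2b)\rfloor$. This gives the numbering.

Induction along a chain gives $M'_u\mu_u=M_{p_k}\mu_{p_k}$. Hence, from the leaves upward, each kept node receives the same two arguments in both expressions. ∎

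**Implementation.** Each node has a record containing its vector and the numbers of its parent and children. In a *stored* expression, node $v$ occupies the $v$th group of $R$ processors in some segment. The group holds its matrix, and its first processor holds its record. A *sweep* recomputes the values of selected nodes from those of their children. We evaluate an expression as follows.

1. Flag the empty nodes from the leaves upward, in $b$ rounds. Compute their values with $b$ sweeps, and then the vectors $M_z\mu_z$.
2. Reserve $R$ processors for each node of the contraction. They find their kept node $u$ by a lookup keyed on its new number, and copy its vector and the strips of $M_u$.
3. These processors follow the chain of $u$ for $2b$ rounds, computing (2). Applying $B_p$ to a strip takes $O(1)$ steps. Applying $M_p$ is a batch product.
4. The parent of the top of the chain, or of $u$ if the chain is empty, is the new parent. New child pointers are found by lookups keyed on twice the parent's number plus a left/right bit.
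5. Evaluate the contraction. Kept nodes read their values, and $2b$ sweeps then evaluate the passing nodes.

By Lemma 3 this is correct. Apart from the recursive call, it uses $O(b)$ steps and $O(b)$ batches, each with at most one product per node.

**Lemma 4.** *Let $1\le N\le T/(5R)$. All values of a stored expression with at most $N$ leaves can be computed in $O(\log T+n^2/w)$ layers.*

*Proof.* Apply the procedure recursively with $b=2$. Level $k$ has at most $\nu_k=2\lceil N/2^k\rceil-1$ nodes, and level $K=\lceil\log N\rceil$ is a single leaf. Since $\nu_k\le2(N-1)/2^k+1$,
$$\sum_{k=0}^K\nu_k\le4(N-1)+K+1\le5N\le T/R.$$
So all levels fit in disjoint segments, with $O(1)$ registers per processor. By Lemma 1, the first $k$ levels together take
$$O\Big(k+\sum_j\nu_jR^2/T\Big)=O(k+R)\text{ steps}.\tag{3}$$
If $w\ge n$, the lemma follows from (1).

Now let $w<n$, so that $r=1$ and $R=n$. Put $k_0=\lceil4\log n\rceil$. By (1) and (3), the levels before $k_0$ take $O(n^2/w)$ layers. For $k_0\le k\le K$ we have $\nu_k\le4N/2^k\le T/2^k\le T/n^4$.

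For these remaining levels, give each node $n^2$ processors and store its matrix and vectors with one entry per processor. In total this uses at most $2T/n^2\le T$ processors. Converting between the two layouts at level $k_0$ takes $O(n)$ lookups, since the $n$ entries of a column can be transferred in turn. We also store the $n^3$ coefficients $e_i^\top\mathcal B(e_j,e_l)$, one per processor. Each is computed in $O(1)$ steps from three basis vectors.

Every remaining operation is a matrix product, or an application of $\mathcal B$ to a vector and at most $n$ columns. It has at most $n^2$ output entries. Each entry is a sum of at most $n^2$ terms, and each term is a product of at most three stored scalars. Since $\nu_kn^4\le T$, every term can have its own processor, and a group sum completes the operation. Each remaining level thus takes $O(1)$ layers. ∎

### A.3 Definable Sets

A set is *definable* if it is described by a first-order formula over $\mathbb R$ using real constants, $+,\times,<$, $\exp$ and $\operatorname{erf}$. A function is definable if its graph is. A *definable family* consists of the fibers $\{x:(x,\theta)\in S\}$ of one definable set $S$. For a fixed architecture and length, every activation of a transformer is a definable function of the weights and the embedded inputs.

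This structure is o-minimal (Wilkie, 1999). We use the following consequences. For the first three, see van den Dries (1998, Chapters 3, 6 and 7).

* **(F1)** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.
* **(F2)** One can choose a point in each nonempty member of a definable family, as a definable function of the parameter.
* **(F3)** Definable sets are measurable. A definable function on an open set is $C^1$ on an open subset of full measure.
* **(F4)** For each definable family $\mathcal G$ of $T$-ary relations on tuples of reals, there are $c>0$ and definable families $\mathcal Z_1,\dots,\mathcal Z_T$ with the following property. If $G\in\mathcal G$ contains a product $F_1\times\dots\times F_T$ of nonempty finite sets, then there are $Z_j\in\mathcal Z_j$ with $|Z_j\cap F_j|\ge c|F_j|$ and $Z_1\times\dots\times Z_T\subseteq G$.

Fact (F4) is the hypergraph density theorem of Chernikov and Starchenko (2018, Section 4, Corollary 4.6), applied to counting measures. It also follows from their Proposition 4.1 by splitting off one factor at a time.

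Call a sequence of sets or functions, indexed by $m\to\infty$, *tame* if all its members belong to one definable family. First-order constructions preserve tameness, even with finitely many real parameters that depend on $m$. We pass to subsequences without changing notation. All cubes have positive side length.

**Lemma 5.** *Let $X_m\subseteq[0,1]^k$ be tame and $c>0$. Suppose that every $X_m$ has volume at least $c$, or that every $X_m$ contains a fraction $c$ of the grid $\{0,\frac1m,\dots,\frac{m-1}m\}^k$. Then, along a subsequence, the $X_m$ contain a common cube.*

*Proof.* Put $X^0_m=X_m$ and $X^i_m=\{x:x+[0,\delta]e_i\subseteq X_m^{i-1}\}$. By (F1), each of these sets meets each axis-parallel line in at most $K$ intervals, where $K$ is independent of $m$ and $\delta$.

On a line parallel to $e_i$, the set $X^{i-1}_m\setminus X^i_m$ is covered by $K$ intervals of length $\delta$. The $k$ stages therefore remove a volume, or a fraction of the grid, of at most $kK(\delta+1/m)$. For a small fixed $\delta$ and large $m$, the set $X_m^k$ is nonempty, so $X_m$ contains a cube of side $\delta$. Pass to a subsequence along which the corners converge, and shrink the cube. ∎

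Let $\Omega=[0,1]^{n\times n}$. A tame sequence $X_m\subseteq\Omega$ is *$k$-thick* if its projections onto some fixed set of $k$ coordinates contain a common cube. The next lemma says that fixing one real number costs one degree of thickness, however steep the functions involved become.

**Lemma 6.** *Let $X_m$ be $k$-thick with $k\ge2$, and let $f_m:X_m\to\mathbb R$ be tame. Along a subsequence, there are numbers $c_m$ such that $\{x\in X_m:f_m(x)=c_m\}$ is $(k-1)$-thick.*

*Proof.* Let $C\subseteq\mathbb R^k$ be the common cube. By (F2), the projection has tame sections $\phi_m:C\to X_m$. Put $g_m=f_m\circ\phi_m$.

For each index $i$ and each sign, consider the points near which $g_m$ is $C^1$ and at which $\pm\partial_ig_m\ge|\partial_jg_m|$ for all $j$. By (F3), these $2k$ tame sets cover $C$ up to a null set. Along a subsequence, one of them has volume at least $\operatorname{vol}(C)/(2k)$. By Lemma 5, we may assume it contains a fixed cube $z+[-\delta,\delta]^k$. Replacing $f_m$ by $-f_m$ if needed, assume the sign is $+$.

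Let $u_i=0$ and $\|u\|_1\le\delta$. On this cube, the derivative of $g_m$ is nonnegative in direction $u+\delta e_i$ and nonpositive in direction $u-\delta e_i$. Hence
$$g_m(z+u-\delta e_i)\le g_m(z)\le g_m(z+u+\delta e_i).$$
By continuity, $g_m(z+u+te_i)=g_m(z)$ for some $|t|\le\delta$. Take $c_m=g_m(z)$. The projection of this level set onto the other $k-1$ coordinates contains a fixed $\ell_1$-ball, and so a fixed cube. ∎

Finally, let $\lim X$ be the set of limits of convergent sequences $x_m\in X_m$. Passing to a subsequence can only enlarge it. Moreover,
$$\text{if }X_m\text{ is }k\text{-thick, then }\dim\lim X\ge k\text{ along a subsequence.}\tag{4}$$
To see this, lift $k+1$ affinely independent points of the common cube to each $X_m$, and use the compactness of $\Omega$.

## B Simulating Weighted Finite Automata

### B.1 Proof of Theorem 1

We must compute all states in $O(\log T+n^2/w)$ layers. We multiply short blocks in a pipeline, apply Lemma 4 to the block products, and then fill in each block.

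**Embeddings.** Write states as columns: $s_0=\alpha$ and $s_t=M_ts_{t-1}$, where $M_t=(A^{x_t})^\top$. Position $t$ holds $M_t$ in an additional read-only register, so $d=O(n^2)$.

Passing the state from each position to the next takes $O(T)$ steps. By (1), this proves the last claim of the theorem and handles the case $T<10R$. Otherwise put $b=10R$ and $N=\lceil T/b\rceil\le T/(5R)$. Cut the positions into $N$ blocks of length $b$, the last possibly shorter.

**Block products.** For $1\le i<N$, let $P_i=M_{ib}\cdots M_{(i-1)b+1}$. In round $J=0,\dots,R-1$, the first position of each block multiplies $E_J$ by its own matrix. In every round, each other position reads the strip that its left neighbor produced in the previous round, and multiplies it by its own matrix.

The last position of block $i$ produces $P_iE_J$ in round $J+b-1$. The processor that is to store this strip reads it then. This takes $O(b+R)=O(R)$ steps.

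**States.** Let $\mathcal B(u,v)=(e_1^\top v)\,u$. Form a comb with nodes $c_0,\dots,c_{N-1}$. The node $c_0$ is a leaf with vector $\alpha$. For $i\ge1$, the left child of $c_i$ is $c_{i-1}$, and its right child is a leaf with vector $e_1$. These have explicit in-order numbers: $0$ for $c_0$, $2i-1$ for $c_i$, and $2i$ for its right child.

Give $c_{i-1}$ the matrix $P_i$, and give all other nodes the identity. The value of $c_i$ is $s_{ib}$, and Lemma 4 computes all these values. Each block then reads its incoming state and passes it along in $O(b)$ steps. By (1), the total depth is $O(\log T+n^2/w)$.

**Feedforward network.** Each local update changes $O(n+w)$ coordinates and uses $O(n^2r)=O(n(n+w))$ products, where a linear term counts as a product with 1. Since $\Sigma^T$ is finite, Lemma 2 gives the standard transformer. ∎

### B.2 Proof of Theorem 2

We begin with the linear algebra behind part (a). Vectors are rows in this subsection, and $q=\lceil n/2\rceil$. Given a nonempty set $Y$ of matrices, call $s$ *bad for $Y$* if $\dim(sY)<q$.

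**Lemma 7.** *If $\dim Y\ge\frac34n^2$, the vectors that are bad for $Y$ span a space of dimension less than $q$.*

*Proof.* Otherwise there is a basis $s_1,\dots,s_n$ whose first $q$ members are bad. The map $A\mapsto(s_1A,\dots,s_nA)$ is a linear isomorphism, so
$$\dim Y\le q(q-1)+(n-q)n=n^2-q(n-q+1)<\tfrac34n^2.\qquad∎$$

**The hard automata.** Let $\mathcal A_m$ have alphabet $\Sigma_m=\{0,\frac1m,\dots,\frac{m-1}m\}^{n\times n}$, transitions $A^\sigma=\sigma$, and initial state $s_0=e_1^\top$. By hypothesis, some weights $\theta_m$ and embeddings $z_m(\sigma,j)$ simulate $\mathcal A_m$ with precision $1/m$. The dimension of $\theta_m$ does not depend on $m$. Write $f_\theta$ for the map from embedded inputs to outputs.

**From the alphabet to a continuum.** Let $G_{\theta,\epsilon}\subseteq(\Omega\times\mathbb R^d)^T$ consist of the tuples $((A_j,z_j))_j$ such that
$$\|f_\theta(z_1,\dots,z_T)_t-s_0A_1\cdots A_t\|<\epsilon\quad\text{for all }t.$$
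These relations form a definable family. The relation $G_{\theta_m,1/m}$ contains the product of the finite sets $\{(\sigma,z_m(\sigma,j)):\sigma\in\Sigma_m\}$.

Apply (F4) to obtain tame sets $Z_{j,m}$, and let $X_{j,m}\subseteq\Omega$ be their projections. Each $X_{j,m}$ contains a fixed positive fraction of the grid. By Lemma 5, we may assume that each sequence $X_{j,m}$ contains a common cube, and so is $n^2$-thick.

By (F2), there are tame maps $X_{j,m}\to\mathbb R^d$ whose graphs lie in $Z_{j,m}$. We use these as the embeddings from now on. The $m$th transformer then has error less than $1/m$ on *all* of $\prod_jX_{j,m}$. This implies:

> $(*)$ Take two sequences of inputs from $\prod_jX_{j,m}$, in each of which the first $t$ matrices converge. If they give equal outputs at position $t$ for every $m$, then their limiting states at position $t$ are equal.

**Messages.** The *message* of a position in a layer is the list of its keys and values, which has $2hw$ entries. Suppose that, for each $m$, all messages in layers $1,\dots,\ell$ are constant on a product set of inputs. By induction on the layers, the hidden vector at position $j$ after layer $\ell$ is then a function of $A_j$ alone. So is its message in layer $\ell+1$. These functions are tame, because $\theta_m$ and the earlier messages are finitely many real parameters.

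**Proof of (a).** Suppose that $L\le T-2$ and $2hwL\le n^2/4$. For $\ell=0,\dots,L$, we shrink the sets $X_{j,m}$, keeping them tame and nonempty, so that the following hold.

1. For each $m$, the messages in layers $1,\dots,\ell$ are constant on $\prod_jX_{j,m}$.
2. For $j\le\ell$, the sets $X_{j,m}$ are singletons converging to a matrix $A_j$. Write $s_\ell=s_0A_1\cdots A_\ell$.
3. For $j>\ell$, the sequence $X_{j,m}$ is $(n^2-2hw\ell)$-thick.
4. $\dim(s_\ell\lim X_{\ell+1})\ge q$.

All four properties survive passage to a subsequence. They hold for $\ell=0$, since $\lim X_1$ contains a cube.

Suppose they hold for some $\ell<L$. For every $j\ge\ell+2$, apply Lemma 6 successively to the $2hw$ entries of the message of position $j$ in layer $\ell+1$. These messages become constant, and property 3 holds for $\ell+1$.

By (4), we may assume that $Y=\lim X_{\ell+2}$ has dimension at least $n^2-2hwL\ge\frac34n^2$. By Lemma 7 and property 4, there is $A_{\ell+1}\in\lim X_{\ell+1}$ such that $s_\ell A_{\ell+1}$ is not bad for $Y$. Replace the sets $X_{\ell+1,m}$ by singletons in them that converge to $A_{\ell+1}$. This gives properties 2 and 4. Positions $1,\dots,\ell+1$ now each have a single possible input, so their messages in layer $\ell+1$ are constant too. This gives property 1 and completes the induction.

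Now take $\ell=L$. By property 1, the output at position $L+2$ depends only on the matrix at that position. By (4), we may assume that $Y=\lim X_{L+2}$ has dimension at least $\frac34n^2$.

By property 4, the differences of points of $s_L\lim X_{L+1}$ span a space of dimension at least $q$. By Lemma 7, one of these differences is not bad for $Y$, so it is not annihilated by all of $Y$. Thus there are $A,A'\in\lim X_{L+1}$ and $C\in Y$ with
$$s_LAC\ne s_LA'C.$$
Choose two sequences of inputs that differ only at position $L+1$, where they converge to $A$ and $A'$, and that converge to $C$ at position $L+2$. Their outputs at position $L+2$ are equal, which contradicts $(*)$.

**Proof of (b).** Suppose that $d<n^2$, and start again from the $n^2$-thick sets. Apply Lemma 6 to the $d$ coordinates of the embedding at position 2. This embedding becomes constant, and by (4) we may assume that $\lim X_2$ contains two matrices $C\ne C'$. Since $\lim X_1$ contains a cube, it contains some $A$ with $s_0A(C-C')\ne0$.

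Choose two sequences of inputs that differ only at position 2, with first two matrices converging to $(A,C)$ and $(A,C')$. They have identical embeddings, which contradicts $(*)$.

**Proof of (c).** Take $\Sigma=\{1,\dots,m\}$, $A^\sigma=\sigma I_n$ and $\alpha=e_1$. The first coordinate of the last state is the product $x_1\cdots x_T$. Consider a simulation with precision $2^{-T}$.

Color each word by its attention pattern: the sets of maximizers for all layers, heads and positions. The number of possible colors is independent of $m$. For large $m$, every such coloring has a monochromatic box $\prod_j\{a_j,b_j\}$ with $a_j<b_j$ (Erdős, 1964).

On this box, each attention sublayer is a fixed linear map. The output is therefore a polynomial of degree at most $2^L$ in the embeddings. If $2^L<T$, each monomial omits some position, so the alternating sum of the output over the box is zero. The alternating sum of $x_1\cdots x_T$ is $\prod_j(b_j-a_j)\ge1$. One of the $2^T$ words then has error at least $2^{-T}$, a contradiction. ∎

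## C Proof of Theorem 3

We must compute all subtree states in $O(\log T+n^2/w)$ layers, with only $O(n+w)$ coordinates per position. There is in general no room for a matrix at every node, so we contract once before applying Lemma 4.

**Initial embedding.** Each position holds its positional encoding, flags for the type of its symbol, and $v_\sigma$ if the symbol is a letter $\sigma$.

**Tree parsing.** Let $H_i$ be the number of opening brackets minus the number of closing brackets at positions up to $i$, with $H_{-1}=0$. Let $\Lambda_i$ be the number of letters strictly before $i$. Both are prefix sums, which doubling computes in $O(\log T)$ scalar lookups.

A subtree starting at $i$ ends at the least $j^*\ge i$ with $H_{j^*}=H_{i-1}$. For $0\le y<T$, a lookup with keys $4TH_j+j$ and query $4TH_{i-1}+y$ returns the position $g(y)$ of height $H_{i-1}$ nearest to $y-\frac14$. The function $g$ is nondecreasing, and $g(j^*)=j^*$. Hence the least $y$ with $g(y)\ge i$ satisfies $g(y)=j^*$. All positions find their $j^*$ by simultaneous binary searches, in $O(\log T)$ scalar lookups.

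For an opening bracket at $i$, the left child starts at $i+1$, and the right child starts just after the left child ends. A leaf at position $i$ has in-order number $2\Lambda_i$. An internal node whose right child starts at $j$ has number $2\Lambda_j-1$. In $O(1)$ steps, we move the record of node $v$ to processor $v$ and find parents by lookups keyed on child numbers.

**Computing the states of all subtrees.** The WTA states are the values of this expression when every $M_v$ is the identity. These matrices need not be stored, and a sweep takes $O(1)$ steps. If $T<10R$, then $T$ sweeps finish the computation, and (1) gives the bound.

Otherwise, run the procedure of Appendix A.2 with $b=10R$. Since all $M_v$ are identities, it needs no batch products, and the initial strips in its second stage are the $E_J$. Apart from evaluating the contraction, it therefore takes $O(R)$ steps. The contraction has at most $\lceil T/b\rceil\le T/(5R)$ leaves. It can thus be stored, and Lemma 4 evaluates it.

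Finally, each position that starts a subtree reads the value of its node. By (1), the total depth is $O(\log T+n^2/w)$.

**Sizes.** Each processor uses $O(1)$ scalar and strip registers, so $d=O(n+w)$. Applying $\mathcal B$ to a vector and the columns of a strip is linear in the $n^2r$ products of their entries. Every other update also uses $O(n^2r)$ products. Lemma 2 gives a standard transformer with MLP width $O(n(n+w))$. ∎
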